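# A Short Proof of Distribution-Free Learning in Inventory Competition

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ firms stock substitutable products, that fixed fractions of unmet demand spill over to rivals, and that each firm revises its stock according to whether it has just sold out. Zeinalzadeh, Alptekinoğlu and Arslan state that, with iid demand and standard step sizes, two such rules lead with probability one to the unique Nash equilibrium of the single-period game. We give a short proof. The lower and upper limits of the inventory levels satisfy a pair of newsvendor inequalities, and these inequalities force the limits to coincide. This argument needs only martingale convergence and the two regularity properties of demand on which the original proof relies. We also show that those properties do not follow from the printed assumption on demand, under which the equilibrium need not be unique. A supplementary argument proves convergence under the printed assumption whenever the equilibrium is unique.

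*Key words:* inventory competition, learning, equilibrium, stochastic approximation

## 1. Introduction

The question in this paper is how little is needed to prove that competing newsvendors, each seeing only its own sales, learn to play the equilibrium. The convergence result is Theorem 1 of Zeinalzadeh et al. (n.d.), cited below as ZAA, and theirs is the only proof of it that we know. They show that the best response is contractive, prove global stability of a mean differential equation by means of nested invariant boxes, apply a theorem of Kushner and Yin (2003) to a truncated process, and remove the truncation with a Lyapunov supermartingale. Our proof works directly with the lower and upper limits of a sample path, and it needs no differential equation, truncation or Lyapunov function. It treats both learning rules together. For regular demand (Section 2.1), it also yields existence and uniqueness of the equilibrium without a fixed point theorem.

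The equilibria of this game have been studied by Parlar (1988), Lippman and McCardle (1997), and Netessine and Rudi (2003). Burnetas and Smith (2000) analyze one of the two rules for a single firm, and Zeinalzadeh et al. (2012) consider two firms that observe their total demands. Later work on learning among newsvendors relies on strong or strict monotonicity of the game (Jordan et al. 2023, Köck et al. 2026), which is not assumed here.

Our tools have precedents. Trapping adaptive play between extreme best responses is the idea of Milgrom and Roberts (1990), and comparing lower with upper limits is familiar from monotone systems (Angeli and Sontag 2003). Pathwise comparison arguments for stochastic approximation appear in Tsitsiklis (1994) and Bichler et al. (2026). Claim 3 is a classical scalar argument, in the style of Blum (1954) and Derman and Sacks (1959). Claim 4 is a discrete relative of the fluctuation lemma of Hirsch et al. (1985). Claim 1 adapts the comparison of events in ZAA's contraction proof. All four claims are proved in full.

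Our notation is as follows: $I\{\cdot\}$ is an indicator; $F_X$ is the distribution function of $X$; $\mathbf 0$ and $\mathbf 1$ are the vectors of zeros and ones; inequalities between vectors (strict ones included), absolute values, positive parts, and upper and lower limits are taken in each coordinate. We use two outside results: a martingale bounded in $L^2$ converges almost surely; and, in Appendix C only, Brouwer's theorem that a continuous map of a compact box into itself has a fixed point.

## 2. Model

### 2.1. One-Shot Inventory Competition Model

Firm $i\in\{1,\dots,N\}$ stocks $y_i\ge0$ units. The first-choice demands form a random vector $d\in\mathbb R_+^N$, whose coordinates may be dependent. A fraction $\alpha_{i,j}$ of firm $j$'s unmet demand moves to firm $i$, with $\alpha_{i,i}=0$. The total demand of firm $i$ is therefore
$$\bar d_i(y):=d_i+\sum_j\alpha_{i,j}(d_j-y_j)^+, \tag{1}$$
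which does not depend on $y_i$. With price $r_i$, unit cost $c_i$ and salvage value $q_i$, its expected profit is
$$g_i(y):=(r_i-c_i)y_i-(r_i-q_i)E\big[(y_i-\bar d_i(y))^+\big].$$

**Assumption 1.** *For all $i,j$, we have $0\le q_i<c_i<r_i$, $\alpha_{i,j}\ge0$, and $\sum_k\alpha_{k,j}\le1$.*

Each $\bar d_i$ is nonincreasing in $y$. Writing $\alpha$ for the matrix $(\alpha_{i,j})$, we also have
$$|\bar d_i(y)-\bar d_i(z)|\le(\alpha|y-z|)_i, \tag{2}$$
$$\sum_i(\alpha w)_i\le\sum_iw_i\qquad\text{for all } w\ge\mathbf 0. \tag{3}$$

Let $\gamma_i:=(r_i-c_i)/(r_i-q_i)\in(0,1)$. The profit $g_i$ is concave in $y_i$. Its left and right derivatives are $r_i-q_i$ times $\gamma_i-P[\bar d_i(y)<y_i]$ and $\gamma_i-P[\bar d_i(y)\le y_i]$, respectively. Thus $y_i$ is a best response to $y$ exactly when
$$P[\bar d_i(y)<y_i]\le\gamma_i\le P[\bar d_i(y)\le y_i], \tag{4}$$
and $y$ is a (Nash) equilibrium exactly when (4) holds for all $i$.

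ZAA print the following assumption on demand.

**Assumption 2.** *$F_d$ is continuous, and $F_d(\hat y)<F_d(\check y)$ whenever $\mathbf 0\le\hat y<\check y$.*

In their Appendix A they infer two properties from it: that total demands have continuous distributions and, on the way to their inequality (17), that boxes along the coordinate axes have positive probability. We call the demand **regular** if it has these properties, that is, if for every $i$:

- **(R1)** $\bar d_i(y)$ has no atoms, for every $y\in\mathbb R_+^N$;
- **(R2)** $P[\,b<d_i<b',\ d_j<\epsilon\text{ for all }j\ne i\,]>0$ whenever $0\le b<b'$ and $\epsilon>0$.

For instance, any demand with a positive density on $\mathbb R_+^N$ is regular.

**Proposition 1.** *If Assumptions 1 and 2 hold and the demand is regular, then there is at most one equilibrium.*

The proof is in Appendix A. Neither (R1) nor (R2) follows from Assumption 2, and neither can be dropped from the proposition, as two examples with $N=2$ show.

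*Example 1 (only (R2) fails).* Let $\alpha=0$ and $\gamma_1=1/2$. Let $d_1$ be uniform on $[0,1]\cup[2,3]$, and let $d_2$ be an independent exponential. Assumption 2 holds because $F_d$ is the product of $F_{d_1}$, which is continuous, nondecreasing and positive on $(0,\infty)$, and $F_{d_2}$, which is continuous and strictly increasing on $\mathbb R_+$. Yet every $y_1\in[1,2]$ is part of an equilibrium.

*Example 2 (only (R1) fails).* Let $\alpha_{1,2}=\alpha_{2,1}=1$ and $\gamma_1=\gamma_2=1/4$. With probability $3/4$, let $d=(U,1-U)$ with $U$ uniform on $[0,1]$. Otherwise let $d$ be a pair of independent exponentials. Assumption 2 holds. If $y_1+y_2=1$, then $\bar d_i(y)-y_i=\max\{d_i-y_i,\ d_1+d_2-1\}$, so $P[\bar d_i(y)<y_i]\le1/4$ and $P[\bar d_i(y)\le y_i]\ge3y_i/4$. By (4), every such $y$ with $y_1\in[1/3,2/3]$ is an equilibrium.

### 2.2. Repeated Inventory Competition Model

The game is played in periods $t=1,2,\dots$, with no stock carried over. In period $t$ the inventory vector is $y_t$ and the first-choice demand is $d_t$. Firm $i$ faces the total demand $\bar d_{i,t}$ given by (1), and it observes its sales $s_{i,t}:=\min\{y_{i,t},\bar d_{i,t}\}$.

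**Assumption 3.** *The vectors $d_t$ are iid copies of $d$, and $F_d$ satisfies Assumption 2.*

## 3. Learning in Repeated Inventory Competition

Starting from a given level $y_{i,1}$, firm $i$ follows either the additive rule
$$y_{i,t+1}=\big(y_{i,t}+a_t(\gamma_i-I\{s_{i,t}<y_{i,t}\})\big)^+,\qquad y_{i,1}\ge0, \tag{5}$$
or the multiplicative rule
$$y_{i,t+1}=y_{i,t}\big(1+a_t(\gamma_i-I\{s_{i,t}<y_{i,t}\})\big),\qquad y_{i,1}>0. \tag{6}$$
These are rules (10) and (11) of ZAA. We allow different firms to choose different rules.

**Assumption 4.** *$0\le a_t<\min_i 1/(1-\gamma_i)$ for all $t$, $\sum_ta_t=\infty$, and $\sum_ta_t^2<\infty$.*

The upper bound on $a_t$ keeps the levels in (6) positive.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, and let each firm follow (5) or (6).*

1. *If the demand is regular, then the one-shot game has a unique equilibrium, and $y_t$ converges to it with probability one.*
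2. *Whether or not the demand is regular, if the one-shot game has a unique equilibrium, then $y_t$ converges to it with probability one.*

Part 1 is ZAA's theorem with the demand properties that their proof uses. Appendices A and B contain its entire proof. If Assumption 2 is read literally, Examples 1 and 2 show that the uniqueness asserted in their theorem can fail. Part 2, proved in Appendix C, gives their conclusion in every case where "the unique equilibrium" exists. We make no convergence claim for games with several equilibria.

## Appendix A: Brackets

Call a pair $\ell\le u$ in $\mathbb R_+^N$ a **bracket** if
$$P[\bar d_i(\ell)<u_i]\le\gamma_i\le P[\bar d_i(u)\le\ell_i]\qquad\text{for all }i. \tag{7}$$
By (4), $(y,y)$ is a bracket exactly when $y$ is an equilibrium. Every bracket has $\ell>\mathbf 0$, because (7) gives $P[d_i\le\ell_i]\ge\gamma_i>0$, while continuity of $F_d$ gives $P[d_i=0]=0$.

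**Claim 1.** *If Assumptions 1 and 2 hold and the demand is regular, then every bracket has $\ell=u$.*

*Proof.* Suppose that $w:=u-\ell\ne\mathbf 0$. Some $i$ satisfies $w_i>0$ and $(\alpha w)_i\le w_i$, since otherwise summing over $i$ would contradict (3). For this $i$, (2) gives $\bar d_i(\ell)\le\bar d_i(u)+w_i$, so
$$A:=\{\bar d_i(u)<\ell_i\}\ \subset\ A':=\{\bar d_i(\ell)<u_i\}.$$
If $\ell_i<d_i<u_i$ and $d_j<\ell_j$ for all $j\ne i$, then $\bar d_i(\ell)=\bar d_i(u)=d_i$, so $A'$ occurs and $A$ does not. Since $\ell>\mathbf 0$, (R2) gives $P[A']>P[A]$. But (7) and (R1) give $P[A']\le\gamma_i\le P[A]$, a contradiction. ∎

*Proof of Proposition 1.* Let $\ell$ and $u$ be the coordinatewise minimum and maximum of two equilibria. For each $i$, one of the two, say $y$, has $y_i=u_i$. Since $\bar d_i(\ell)\ge\bar d_i(y)$, we get $P[\bar d_i(\ell)<u_i]\le P[\bar d_i(y)<y_i]\le\gamma_i$. The equilibrium whose $i$-th coordinate is $\ell_i$ gives the other half of (7) in the same way. Hence $\ell=u$ by Claim 1. ∎

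## Appendix B: Proof of Theorem 1, Part 1

### B.1. Convergence of the inventory levels

From now on, $\ell:=\liminf_ty_t$ and $u:=\limsup_ty_t$. When these vectors appear inside $P[\cdot]$, they are held fixed and the probability refers to $d$ alone.

**Claim 2.** *Under Assumptions 1, 3 and 4, with probability one, $u$ is finite and $(\ell,u)$ is a bracket.*

Claims 1 and 2 give $\ell=u$ with probability one. So $y_t$ converges, and by (7) its limit is an equilibrium. By Proposition 1 there is no other. It remains to prove Claim 2.

### B.2. A scalar recursion

**Claim 3.** *Let $x_t$ and $e_t$ be real sequences such that $x_{t+1}-x_t\to0$ and $\sum_te_t$ converges. Let $\beta\in\mathbb R$ and $\delta>0$, and suppose that, for all large $t$,*
$$x_t>\beta\quad\Rightarrow\quad x_{t+1}-x_t\le e_t-\delta a_t .$$
*Then $\limsup_tx_t\le\beta$.*

*Proof.* If $x_t>\beta$ for all large $t$, then summing gives $x_t\to-\infty$, which is absurd. So $x_m\le\beta$ for infinitely many $m$. For large $t$, let $m$ be the last such index before $t$. Then $m\to\infty$ as $t\to\infty$, and
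$$x_t\le\beta+(x_{m+1}-x_m)+\sum_{m<k<t}e_k=\beta+o(1).\qquad∎$$

### B.3. Proof of Claim 2

Fix a firm $i$, and let
$$G_i(y):=P[\bar d_i(y)<y_i],\qquad \xi_t:=\gamma_i-I\{s_{i,t}<y_{i,t}\}.$$
The event $s_{i,t}<y_{i,t}$ is the same as $\bar d_{i,t}<y_{i,t}$, and $y_t$ is determined by $d_1,\dots,d_{t-1}$. Hence the terms $a_t(\xi_t-\gamma_i+G_i(y_t))$ are martingale differences, bounded in absolute value by $a_t$. Since $\sum_ta_t^2<\infty$, their series converges with probability one. Fix a sample path on which it converges for every firm. The rest of the argument is deterministic.

Let $x_t:=\psi(y_{i,t})$, where $\psi$ is the identity under (5) and $\psi=\log$ under (6).

- Under (5), $x_{t+1}-x_t\ge a_t\xi_t$, with equality if $y_{i,t}\ge a_t$.
- Under (6), $x_{t+1}-x_t=\log(1+a_t\xi_t)=a_t\xi_t+O(a_t^2)$.

In both cases $x_{t+1}-x_t\to0$, and there is a convergent series $\sum_te_t$ such that
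$$x_{t+1}-x_t\ge a_t\big(\gamma_i-G_i(y_t)\big)+e_t,\qquad\text{with equality if }y_{i,t}\ge a_t. \tag{8}$$

For any $z\in\mathbb R_+^N$ and $b>0$, we claim that
$$y_t\ge z\text{ for all large }t\ \text{ and }\ P[\bar d_i(z)<b]>\gamma_i\quad\Rightarrow\quad u_i\le b, \tag{9}$$
$$y_t\le z\text{ for all large }t\ \text{ and }\ P[\bar d_i(z)<b]<\gamma_i\quad\Rightarrow\quad \ell_i\ge b. \tag{10}$$
Let $\delta:=|P[\bar d_i(z)<b]-\gamma_i|$, and recall that $\bar d_i$ is nonincreasing. In (9), for large $t$, $y_{i,t}>b$ implies both $G_i(y_t)\ge\gamma_i+\delta$ and equality in (8). So Claim 3 applies with $\beta=\psi(b)$. In (10), for large $t$, $y_{i,t}<b$ implies $G_i(y_t)\le\gamma_i-\delta$. So Claim 3 applies to $-x_t$ and $-e_t$ with $\beta=-\psi(b)$.

Taking $z=\mathbf 0$ and $b$ large in (9) shows that $u_i<\infty$. This holds for every $i$, so $u$ is finite.

Now let $\epsilon>0$. The conclusion of (9) is false for $b=u_i-\epsilon$, and that of (10) is false for $b=\ell_i+\epsilon$. Therefore
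$$P\big[\bar d_i((\ell-\epsilon\mathbf 1)^+)<u_i-\epsilon\big]\le\gamma_i\le P\big[\bar d_i(u+\epsilon\mathbf 1)<\ell_i+\epsilon\big],$$
where the left inequality is trivial if $u_i\le\epsilon$. As $\epsilon\downarrow0$, the events on the left increase to $\{\bar d_i(\ell)<u_i\}$, and those on the right decrease to $\{\bar d_i(u)\le\ell_i\}$. This gives (7). ∎

## Appendix C: Proof of Theorem 1, Part 2

This appendix is needed only for demand that is not regular. Keep the sample path and the notation of B.3, which did not use regularity. Since $(\ell,u)$ is a bracket, $\ell>\mathbf 0$ and $u$ is finite. So (8) is an equality for all large $t$, and $\|y_{t+1}-y_t\|_\infty\le Ka_t$ for some $K>0$.

### C.1. Extreme limit points

**Claim 4.** *Let $y$ be a limit point of $\{y_t\}$. If $y_i=u_i$, then the left inequality in (4) holds. If $y_i=\ell_i$, then the right inequality holds.*

*Proof.* Suppose that $y_i=u_i$ and $P[\bar d_i(y)<y_i]>\gamma_i$. For a small $\epsilon>0$, we have $\delta:=G_i(y-\epsilon\mathbf 1)-\gamma_i>0$. Since $G_i$ is nondecreasing, $G_i\ge\gamma_i+\delta$ at all points within $\epsilon$ of $y$ in the maximum norm.

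Put $\tau:=\epsilon/(3K)$, and let $t\to\infty$ along periods in which $y_t\to y$. Let $m<t$ be the largest index with $a_m+\dots+a_{t-1}\ge\tau$. Then $m\to\infty$, and this sum is eventually at most $2\tau$. So $y_m,\dots,y_t$ eventually all lie within $\epsilon$ of $y$, and summing (8) gives
$$x_m\ge x_t+\delta\tau-o(1).$$
This is impossible, because $x_t\to\psi(u_i)=\limsup_kx_k$.

If $y_i=\ell_i$ and $P[\bar d_i(y)\le y_i]<\gamma_i$, take $\epsilon$ so small that $\delta:=\gamma_i-G_i(y+\epsilon\mathbf 1)>0$. The same steps give $x_m\le x_t-\delta\tau+o(1)$, while $x_t\to\psi(\ell_i)=\liminf_kx_k$. ∎

### C.2. Convergence to a unique equilibrium

By (4), the best responses of firm $i$ form the interval whose endpoints are the quantiles
$$B_i^-(y):=\min\{b:P[\bar d_i(y)\le b]\ge\gamma_i\},\qquad B_i^+(y):=\max\{b:P[\bar d_i(y)<b]\le\gamma_i\}.$$
These take values in $[0,B_i^+(\mathbf 0)]$. By (2), they satisfy
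$$|B_i^\pm(y)-B_i^\pm(z)|\le(\alpha|y-z|)_i. \tag{11}$$
By Brouwer's theorem, each of the maps $B^+$ and $B^-$ has a fixed point. Both fixed points must be the unique equilibrium $y^*$, so $B^\pm(y^*)=y^*$.

Let $w:=\limsup_t|y_t-y^*|$. Every limit point $y$ satisfies $|y-y^*|\le w$. Define
$$J(y):=\{i:|y_i-y_i^*|=w_i\}.$$
Each firm belongs to $J(y)$ for some limit point $y$.

Let $i\in J(y)$. If $y_i=y_i^*+w_i$, then $y_i=u_i$, so Claim 4 gives $y_i\le B_i^+(y)$. By (11),
$$w_i\le B_i^+(y)-y_i^*\le(\alpha|y-y^*|)_i\le(\alpha w)_i. \tag{12}$$
Otherwise $y_i=y_i^*-w_i=\ell_i$, and the same chain holds with $y_i^*-B_i^-(y)$ as its second term. Thus $w\le\alpha w$, and (3) forces $w=\alpha w$. Every inequality in (12) is therefore an equality, for every limit point $y$ and every $i\in J(y)$.

The first equality says that $y_i$ is a best response to $y$. The last says that $j\in J(y)$ whenever $\alpha_{i,j}>0$. Hence, if the firms in $J(y)$ keep their levels from $y$, they are all best responding whatever the other firms do.

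Hold those levels fixed and apply Brouwer's theorem to $B^+$ in the remaining coordinates, if there are any. The result is an equilibrium that agrees with $y$ on $J(y)$. It must be $y^*$, so $w_i=|y_i-y_i^*|=0$ for all $i\in J(y)$. Since every firm belongs to some $J(y)$, we have $w=\mathbf 0$, that is, $y_t\to y^*$. ∎

## References

Angeli, D., E. D. Sontag. 2003. Monotone control systems. *IEEE Transactions on Automatic Control* **48**(10) 1684–1698.

Bichler, M., P. Hierhager, J.-S. Höhener. 2026. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

Blum, J. R. 1954. Approximation methods which converge with probability one. *Annals of Mathematical Statistics* **25**(2) 382–386.

Burnetas, A. N., C. E. Smith. 2000. Adaptive ordering and pricing for perishable products. *Operations Research* **48**(3) 436–443.

Derman, C., J. Sacks. 1959. On Dvoretzky's stochastic approximation theorem. *Annals of Mathematical Statistics* **30**(2) 601–606.

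Hirsch, W. M., H. Hanisch, J.-P. Gabriel. 1985. Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior. *Communications on Pure and Applied Mathematics* **38**(6) 733–753.

Jordan, M. I., T. Lin, Z. Zhou. 2023. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085.

Köck, K., F. R. Pieroth, M. Bichler. 2026. Deep reinforcement learning finds Bayes-Nash equilibrium in competitive newsvendor problems. *International Conference on Machine Learning*.

Kushner, H. J., G. G. Yin. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45**(1) 54–65.

Milgrom, P., J. Roberts. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* **58**(6) 1255–1277.

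Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51**(2) 329–335.

Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35**(3) 397–409.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* **16**(3) 185–202.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. n.d. Distribution-free learning in inventory competition. Manuscript.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. 2012. Learning in infinite-horizon inventory competition with total demand observations. *Proceedings of the American Control Conference*.
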